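\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On the Limits of the Noether Invariance Principle
for Cobb--Douglas Extraction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Torres applied his Noether theorem for constrained optimal control to
the extraction of one exhaustible resource with a Cobb--Douglas
technology. There the resulting conservation law and the Hamiltonian
determine the extremals. Both laws persist when several resources are
shared by finitely many Cobb--Douglas plants with common total
elasticities. We give two constructions that show the limits of these
laws. First, every polynomial vector field on the simplex that is
tangent to its faces is, up to a constant factor and in logarithmic
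time, the exact law of motion of the value shares along the optimal
plans of complete exhaustion of such a problem. With four resources,
these concave undiscounted problems can therefore contain the Lorenz
attractor. Second, there are problems with two resources and five
plants that have no third conservation law algebraic in time, in real
powers and logarithms of the stocks and prices, and in analytic
functions of the stock ratio and the price ratio.
\end{abstract}


\section{Introduction}

Noether's principle turns symmetries into first integrals, and with
enough first integrals an extremal problem can be solved. Its use in
economics is associated with the work of Samuelson and Sato
\cite{Samuelson,Sato}. For optimal control without constraints see
\cite{TorresEJC}. The version with equality and inequality constraints,
asked for by Tikhomirov \cite[Sec.~4.3]{Tikhomirov}, is due to Torres
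\cite{Torres}. Our starting point is the example that closes
\cite{Torres}, an extraction problem from \cite{LeonardLong}. A scaling
symmetry shows that the value of the remaining stock decreases at a
constant rate, a fact which Torres relates to the Cobb--Douglas form of
the technology. Together with the constancy of the Hamiltonian, this law
determines the extremals. We ask how much of that success survives with
several resources, if the symmetry, the concavity and the Cobb--Douglas
form of every constraint are all kept.

Theorem~\ref{thm:any} shows that Noether's law fixes the evolution of the
total value of the stocks, while the division of that value among the
resources may follow any polynomial replicator equation. The realization
is exact, for all positive initial stocks and complete exhaustion, after
a constant slowdown in logarithmic time. Theorem~\ref{thm:none} shows
that already with two resources there need be no third conservation law
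in a large class of closed-form expressions. No extension of Noether's
theorem can produce one in that class.

The closest earlier results are the indeterminacy theorems of Boldrin and
Montrucchio \cite{BM} and, in continuous time, of Sorger \cite{Sorger};
see the survey \cite{MNS}. They realize prescribed dynamics in discounted
concave problems, with an objective function manufactured from the
dynamics. We borrow from them the idea of choosing the value function
first. Here, however, the functional form is imposed, and only finitely
many elasticities and weights are at our disposal. For Cobb--Douglas
growth models, optimal cycles were obtained by local bifurcation in
\cite{BN,BR}. Chaos in a particular scale-invariant convex control
problem was discovered in \cite{ZLH}. We know of no earlier realization
of arbitrary polynomial dynamics by Cobb--Douglas technologies. The proof
of Theorem~\ref{thm:none} uses reduction by scaling symmetries
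(cf.\ \cite{BJS}) and follows the idea, developed in \cite{Ziglin,MRS},
of finding obstructions to first integrals in the variational equations
of a known solution. Both proofs are self-contained.


\section{Cobb--Douglas Extraction Problems and Optimality Conditions}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and $0<\gamma<1$. Put
\[
a=\alpha\gamma\,,\qquad b=\beta\gamma\,,
\]
so that $a+b<1$. For vectors we write $x^\mu=\prod_i x_i^{\mu_i}$, with
$0^0=1$.

There are $n$ resources, with stocks $x=(x_1,\ldots,x_n)$, and finitely
many plants. Plant $k$ has a weight $w_k>0$ and nonnegative vectors of
exponents $a_k,b_k\in\mathbb{R}^n$ with
\[
\sum_i a_{ki}=a\,,\qquad \sum_i b_{ki}=b\,.
\]
It extracts resource $i$ at the rate $u_{ki}\ge0$ and produces a flow
$c_k\ge0$ of a finished good. The control $u_{ki}$ is present only if
$b_{ki}>0$, and we assume that each resource is extracted by some plant.
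We consider the problem
\begin{gather}
\int_0^T\sum_k w_k\,c_k^\gamma(t)\,\mathrm{d}t\rightarrow\max\,,\notag\\
\dot x_i=-\sum_k u_{ki}\,,\qquad
x^{a_k}u_k^{b_k}-c_k^\gamma=0\,,\tag{$E$}\\
x(0)=x_0\,,\qquad x(T)=x_T\ge0\,,\notag
\end{gather}
with integrable extraction rates. After elimination of the $c_k$ it is a
concave problem. Every plant has total elasticity $\alpha$ in the stocks
and $\beta$ in the extraction rates. One resource and one plant give the
example of \cite[Sec.~4]{Torres}.

By an extremal we mean a Pontryagin extremal in the sense of
\cite[Theorem~2.1]{Torres}, with nontrivial multipliers and with positive
stocks and controls. In that region the data are smooth and the
constraints have full rank with respect to $c$. Problem $(E)$ satisfies
the invariance conditions of \cite[Theorem~3.1]{Torres} under the same
transformations as in the case of one resource:
\[
h^s(t,x,c,u)=\left(\mathrm{e}^{-(a+b)s}t,\ \mathrm{e}^{(1-b)s}x,\
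\mathrm{e}^{(\alpha+\beta)s}c,\ \mathrm{e}^{(1+a)s}u\right).
\]
The next statement records the corresponding conservation law.

\begin{theorem}[Extremals and Noether's law for $(E)$]
\label{thm:ext}
With the cost multiplier normalized, the extremals of $(E)$ are the
positive solutions of
\begin{equation}
\label{eq:ham}
\psi_i\dot x_i=-\sum_k b_{ki}y_k\,,\qquad
x_i\dot\psi_i=-\sum_k a_{ki}y_k\,,
\end{equation}
where
\begin{equation}
\label{eq:y}
y_k=\left(w_k\,b_k^{b_k}\,x^{a_k}\psi^{-b_k}\right)^{1/(1-b)},\qquad
u_{ki}=\frac{b_{ki}y_k}{\psi_i}\,,\qquad w_kc_k^\gamma=y_k\,.
\end{equation}
System \eqref{eq:ham} is Hamiltonian, with $H(x,\psi)=(1-b)\sum_k y_k$.
Both $H$ and
\begin{equation}
\label{eq:Q}
Q=(1-b)\,\psi\cdot x+(a+b)Ht
\end{equation}
are constant along its solutions.
\end{theorem}

\begin{proof}
Write $(E)$ as a minimization. Its Hamiltonian is
\[
-\psi_0\sum_k w_kc_k^\gamma-\sum_{k,i}\psi_iu_{ki}
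+\sum_k\lambda_k\left(x^{a_k}u_k^{b_k}-c_k^\gamma\right).
\]
Stationarity in $c_k$ gives $\lambda_k=-\psi_0w_k$. If $\psi_0=0$,
stationarity in $u$ then gives $\psi=0$, so we may take $\psi_0=-1$.
With $y_k=w_kx^{a_k}u_k^{b_k}$, stationarity in $u$ reads
$\psi_iu_{ki}=b_{ki}y_k$. This yields \eqref{eq:y} and the value of $H$.
The state and adjoint equations become \eqref{eq:ham}, which are
Hamilton's equations for $H(x,\psi)$. Thus $H$ is constant. Adding the
equations \eqref{eq:ham} gives
$\frac{d}{dt}(\psi\cdot x)=-(a+b)H/(1-b)$, so $Q$ is constant.
\end{proof}

For $n=1$ the values of $H$ and $Q$ determine $x$ and $\psi$ as functions
of $t$. For a single plant and any $n$, the quantities
$\psi_ix_i^{-a_{1i}/b_{1i}}$ are conserved as well, and the problem is
again integrable. In general, we call $R=\psi\cdot x$ the \emph{total
value} of the stocks and $p_i=\psi_ix_i/R$ the \emph{value shares}.


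\section{Main Results}

Let $\Delta=\{z\in\mathbb{R}^n: z_i>0,\ \sum_i z_i=1\}$. A
\emph{polynomial replicator field} is a polynomial vector field $P$ such
that $z_i$ divides $P_i$ for each $i$, and $\sum_iP_i=0$ on $\Delta$.
These are the polynomial fields on the simplex that are tangent to all
its faces. Their flows are complete on $\Delta$.

Multiplying monomials by powers of $\sum_i z_i$, we may assume that $P$
is homogeneous of some degree $N\ge1$. Expand it in the Bernstein basis:
\[
P(z)=\sum_{|k|=N}g_kB_k(z)\,,\qquad B_k(z)=\binom{N}{k}z^k\,,\qquad
\binom{N}{k}=\frac{N!}{k_1!\cdots k_n!}\,.
\]
The vectors $g_k$ satisfy $\sum_i g_{ki}=0$, and $g_{ki}=0$ whenever
$k_i=0$. Set
\[
D=(1-b)N+b\,,\qquad \eta=\frac{a+b}{D}\,.
\]
We take one plant for each multi-index $k$ with $|k|=N$, and define
\begin{equation}
\label{eq:plants}
\begin{gathered}
a_k=\frac{a}{N}\,k+\varepsilon(D-a-b)\,g_k\,,\qquad
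b_k=\frac{b}{N}\,k-\varepsilon D\,g_k\,,\\
w_k=\binom{N}{k}^{1-b}\Big/\,b_k^{b_k}\,.
\end{gathered}
\end{equation}
Call $\varepsilon>0$ \emph{admissible} if all the $a_{ki}$ and $b_{ki}$
are nonnegative. Since $1\le D\le N$, this holds as soon as
\[
\varepsilon N^2\max_{k,i}|g_{ki}|\le\min(a,b)\,.
\]
The exponents have the required sums $a$ and $b$. If $e_i$ is the $i$th
coordinate vector, then $g_{Ne_i}=0$, so plant $Ne_i$ extracts resource
$i$. Hence \eqref{eq:plants} defines a problem of type $(E)$, which we
denote by $(E_{P,\varepsilon})$.

We describe a positive stock vector by its \emph{size} $S$ and its
\emph{composition} $z\in\Delta$:
\[
S=\sum_i x_i^\eta\,,\qquad z_i=\frac{x_i^\eta}{S}\,.
\]
To know $z$ is the same as to know the proportions $x_1:\cdots:x_n$.

\begin{theorem}
\label{thm:any}
Let $P$ be a polynomial replicator field and let $\varepsilon$ be
admissible. For every $T>0$ and every positive $x_0$, problem
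$(E_{P,\varepsilon})$ with $x_T=0$ has a unique solution. On $[0,T)$ this
solution is an extremal whose value shares equal its composition, and
\begin{equation}
\label{eq:rep}
\frac{dz}{d\theta}=\varepsilon P(z)\,,\qquad
\theta=-\log\left(1-\frac tT\right)\in[0,\infty)\,.
\end{equation}
With $Y=S(0)^D\left((a+b)T\right)^{-b}$, the maximum is $YT$, and
\[
H=(1-b)Y\,,\qquad Q=(a+b)HT\,,\qquad R(t)=(a+b)Y(T-t)\,.
\]
For given $N$, none of these quantities depends on $P$ or $\varepsilon$.
For each $0<t_1<T$, the restriction of the solution to $[0,t_1]$ is the
unique solution of the problem with horizon $t_1$ and positive boundary
values $x_0$ and $x(t_1)$.
\end{theorem}

\begin{proof}
From \eqref{eq:plants},
\[
\frac{a_k+b_k}{\eta}=\frac DN\,k-\varepsilon Dg_k=(1-b)k+b_k\,.
\]
Substituting $x_i=(Sz_i)^{1/\eta}$ and $\psi_i=Rp_i/x_i$ in \eqref{eq:y},
we obtain, for all positive $x$ and $\psi$,
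\begin{equation}
\label{eq:key}
y_k=\left(S^DR^{-b}\right)^{1/(1-b)}B_k(z)
\prod_i\left(\frac{z_i}{p_i}\right)^{b_{ki}/(1-b)}.
\end{equation}

We first construct the extremal. Let $z(t)$ solve \eqref{eq:rep},
starting from the composition of $x_0$. Define $x(t)$ and $\psi(t)$ on
$[0,T)$ by
\[
p(t)=z(t)\,,\qquad S(t)=S(0)\left(1-\frac tT\right)^{b/D},\qquad
R(t)=(a+b)Y(T-t)\,.
\]
Then $S^DR^{-b}=Y^{1-b}$, and \eqref{eq:key} reduces to $y_k=YB_k(z)$.
On $\Delta$ we have $\sum_kB_k=1$ and $\sum_kkB_k=Nz$. Therefore
$\sum_ky_k=Y$ and
\[
\sum_k b_ky_k=Y(bz-\varepsilon DP)\,,\qquad
\sum_k(a_k+b_k)y_k=(a+b)Y(z-\varepsilon P)\,.
\]
On the other hand, $\dot z=\varepsilon P/(T-t)$ and $R/\eta=DY(T-t)$, so
\begin{gather*}
\psi_i\dot x_i=\frac R\eta\left(\dot z_i+z_i\frac{\dot S}{S}\right)
=-Y(bz_i-\varepsilon DP_i)\,,\\
\frac{d}{dt}(\psi_ix_i)=\frac{d}{dt}(Rz_i)
=-(a+b)Y(z_i-\varepsilon P_i)\,.
\end{gather*}
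These identities give both equations \eqref{eq:ham}. Since $S(t)\to0$,
the stocks decrease to $0$ as $t\to T$, and the extraction rates
\eqref{eq:y} are integrable. The plan is thus feasible, its payoff is
$YT$, and $H$ and $Q$ have the stated values.

It remains to prove optimality and uniqueness, which we do by the usual
concavity argument. Let $(\tilde x,\tilde u)$ be any feasible plan, and
put $\tilde y_k=w_k\tilde x^{a_k}\tilde u_k^{b_k}$. The weighted
inequality of arithmetic and geometric means gives, for $t<T$,
\[
\frac{\tilde y_k}{y_k}\le(1-a-b)
+\sum_i a_{ki}\frac{\tilde x_i}{x_i}
+\sum_{i:\,b_{ki}>0}b_{ki}\frac{\tilde u_{ki}}{u_{ki}}\,.
\]
Because $1-a-b>0$, equality forces $\tilde u_k=u_k$. Multiply by $y_k$,
sum over $k$, and use \eqref{eq:ham} and \eqref{eq:y}. We find that
\[
\delta(t):=(1-a-b)Y-\frac{d}{dt}(\psi\cdot\tilde x)-\sum_k\tilde y_k\ge0
\]
almost everywhere, with equality only where $\tilde u=u$. For $t_1<T$,
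\begin{equation}
\label{eq:verif}
\int_0^{t_1}\Big(\sum_k\tilde y_k+\delta\Big)\mathrm{d}t
=(1-a-b)Yt_1+(a+b)YT-\psi(t_1)\cdot\tilde x(t_1)\,.
\end{equation}
The right-hand side is at most $YT$. Letting $t_1\to T$, we see that the
payoff is at most $YT$, with equality only if $\tilde u=u$ almost
everywhere. Identity \eqref{eq:verif} also holds for a plan defined only
on $[0,t_1]$. If $\tilde x(t_1)=x(t_1)$, its right-hand side equals
$Yt_1$, which proves the last assertion.
\end{proof}

\begin{remark}
Let $F$ be any polynomial vector field on $\mathbb{R}^{n-1}$ and $K$ a
compact set. Identify $\mathbb{R}^{n-1}$ affinely with the hyperplane
$\sum_iz_i=1$ so that $K\subset\Delta$. Then $P=z_1\cdots z_nF$ is a
replicator field with the same oriented orbits in $\Delta$ as $F$. So
three resources realize any finite configuration of limit cycles of a
planar polynomial system, and four resources realize the Lorenz attractor
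\cite{Tucker}, up to a change of time. The replicator equations of matrix
games \cite{HS} need only $N=3$, and then no plant involves more than
three resources.
\end{remark}

\begin{remark}
The slowdown factor $\varepsilon$ cannot be omitted. In every problem
$(E)$, equations \eqref{eq:ham} make each $Rp_i=\psi_ix_i$ decrease. When
$R$ is proportional to $T-t$, this says that $dp_i/d\theta\le p_i$.
\end{remark}

\begin{remark}
The substitution $t=T(1-\mathrm{e}^{-t'/T})$, with the extraction rates
rescaled accordingly, turns $(E)$ into the same problem on
$0\le t'<\infty$ with discount rate $(1-b)/T$. Theorem~\ref{thm:any}
therefore also applies to the infinite-horizon problem with any positive
discount rate. There \eqref{eq:rep} becomes the autonomous equation
$dz/dt'=(\varepsilon/T)P(z)$.
\end{remark}

We turn to the existence of further conservation laws, now along all
extremals. A class of functions must be specified, since near any point
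the flow-box theorem provides $2n$ independent first integrals. Let
$n=2$. Let $\mathcal{A}$ be the real algebra of functions of
$(t,x,\psi)\in\mathbb{R}\times(0,\infty)^4$ generated by
\[
t\,,\quad x_i^\mu\,,\quad \psi_i^\mu\,,\quad \log x_i\,,\quad
\log\psi_i\,,\quad
\Phi\!\left(\frac{x_1}{x_2},\frac{\psi_1}{\psi_2}\right),
\]
where $\mu$ ranges over $\mathbb{R}$ and $\Phi$ over all real-analytic
functions on $(0,\infty)^2$. This algebra contains $H$, $Q$, and all real
powers of the controls \eqref{eq:y}. A function is \emph{algebraic over}
$\mathcal{A}$ if it is a root of a nonzero polynomial with coefficients
in $\mathcal{A}$.

\begin{theorem}
\label{thm:none}
Let $n=2$, $N=4$ and $P_1=-P_2=z_1z_2(z_1-z_2)^2$, so that
$(E_{P,\varepsilon})$ has five plants. The following holds for all but
countably many $\varepsilon\in\left(0,\frac{3}{16}\min(a,b)\right]$.
If $C(t,x,\psi)$ is real-analytic on a connected open subset of
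$\mathbb{R}\times(0,\infty)^4$, algebraic over $\mathcal{A}$, and
constant along the extremals in that set, then
\[
dC\wedge dH\wedge dQ=0\,.
\]
\end{theorem}

\begin{proof}
For $k_1=0,\ldots,4$ the coefficients $g_{k1}$ are
$0,\frac14,-\frac13,\frac14,0$. Hence every $\varepsilon$ in the stated
interval is admissible. Write $z=z_1$, $p=p_1$, and
\[
P(z)=z(1-z)(1-2z)^2\,,\qquad f=\varepsilon P\,.
\]
A prime denotes $d/dz$.

\medskip
\noindent\emph{Step 1. Reduction to the plane.} Put
\[
\sigma=\frac{\log S}{\eta}\,,\qquad \rho=\frac{p-z}{\eta z(1-z)}\,.
\]
As $(z,p)$ ranges over $(0,1)^2$, the point $(z,\rho)$ ranges over a
connected open set $\Omega$ containing $(0,1)\times\{0\}$. From
$\log x_i=\sigma+\eta^{-1}\log z_i$ we get
\[
\psi\cdot dx=R\,d\sigma+R\rho\,dz\,.
\]
Thus $(\sigma,z)$ and $(R,R\rho)$ are canonical coordinates and momenta.
Let $\langle\cdot\rangle$ and $\operatorname{Var}$ denote mean and
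variance over $k$ with the weights $B_k(z,1-z)$. By \eqref{eq:key},
\begin{equation}
\label{eq:logH}
\frac{1-b}{a+b}\log\frac{H}{1-b}=\sigma-\frac{b}{a+b}\log R+G(z,\rho)\,,
\end{equation}
where
\[
G=\frac{1-b}{a+b}\log\left\langle
\big(1+\eta(1-z)\rho\big)^{-\frac{b_{k1}}{1-b}}
\big(1-\eta z\rho\big)^{-\frac{b_{k2}}{1-b}}\right\rangle
\]
is analytic on $\Omega$. With $\kappa=(a+b)H/(1-b)$, Hamilton's equations
give
\[
\dot R=-\kappa\,,\qquad \dot z=\frac{\kappa}{R}\,G_\rho\,,\qquad
\frac{d}{dt}(R\rho)=-\kappa G_z\,.
\]
In this proof we use $\theta=-\log R$ as time. Then $(z,\rho)$ follows
the vector field
\[
V=G_\rho\,\partial_z+(\rho-G_z)\,\partial_\rho\,,
\qquad\text{and}\qquad VG=\rho\,G_\rho\,.
\]
Since $b_{k1}+b_{k2}=b$ and $\langle b_{k1}\rangle=bz-\varepsilon DP$,
Taylor expansion gives $G=f\rho+\frac12q\rho^2+O(\rho^3)$, with
\[
q=\frac{\eta^2}{a+b}\left(
\left\langle b_{k1}(1-z)^2+b_{k2}z^2\right\rangle
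+\frac{\operatorname{Var}(b_{k1})}{1-b}\right).
\]
By \eqref{eq:plants}, $q=q_0+\varepsilon q_1+\varepsilon^2q_2$, where the
$q_j$ are polynomials in $z$ that do not depend on $\varepsilon$, and
\begin{equation}
\label{eq:q2}
q_2=\frac{a+b}{1-b}\operatorname{Var}(g_{k1})\,,\qquad
q_2\!\left(\tfrac12\right)=\frac{7(a+b)}{96(1-b)}\ne0\,.
\end{equation}

\medskip
\noindent\emph{Step 2. Two linear equations.} Let $\mathcal{M}$ be the
field of germs of meromorphic functions at $z=\frac12$. We claim:
\begin{enumerate}
\item[(i)] If $0\ne A\in\mathcal{M}$ and $fA'=\mu A$ with $\mu$ constant,
then $\mu=0$ and $A$ is constant.
\item[(ii)] For all but countably many $\varepsilon$, the equation
$fA'+A=q/f^2$ has no solution $A\in\mathcal{M}$.
\end{enumerate}
Claim (i) holds because $A'/A$ has at most a simple pole at $\frac12$,
while $1/f$ has a double pole. For (ii), put
\[
\tau=\log\frac{z}{1-z}+\frac{2}{1-2z}\,,\qquad\text{so that}\qquad
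\tau'=\frac1P\,.
\]
This function is meromorphic near $\frac12$, with a simple pole there.
If $A$ solves the equation in (ii), then
$(A\mathrm{e}^{\tau/\varepsilon})'=\mathrm{e}^{\tau/\varepsilon}q/f^3$.
Integrate over a small complex circle about $\frac12$. Writing
$m_j=q_j/P^2$ and integrating by parts, we obtain
\begin{equation}
\label{eq:res}
0=\oint\mathrm{e}^{\tau/\varepsilon}
\left(\frac{m_0}{\varepsilon^2}+\frac{m_1}{\varepsilon}+m_2\right)d\tau
=\oint\mathrm{e}^{\tau/\varepsilon}M\,d\tau\,,
\end{equation}
where
\[
M=\frac{d^2m_0}{d\tau^2}-\frac{dm_1}{d\tau}+m_2\,,\qquad
\frac{d}{d\tau}=P\frac{d}{dz}\,.
\]
The function $M$ is rational in $z$ and independent of $\varepsilon$.
Each $m_j$ has a pole of order at most four at $\frac12$, and $d/d\tau$
lowers the order of a pole there by one. By \eqref{eq:q2}, $M$ has a pole
of order exactly four. Since $1/\tau$ is a local coordinate, there is a
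convergent expansion $M=\sum_{j\le4}M_j\tau^j$ with $M_4\ne0$. Up to the
factor $\pm2\pi\mathrm{i}$, the last integral in \eqref{eq:res} equals
\[
\sum_{j\ge1}\frac{M_{-j}}{(j-1)!}\,\varepsilon^{1-j}\,,
\]
an entire function of $1/\varepsilon$. If it vanished identically, $M$
would be a polynomial of degree four in $\tau$. By analytic continuation
along $(0,\frac12)$ we would get $M\sim M_4(\log z)^4$ as $z\to0^+$,
which is impossible for a rational function. So \eqref{eq:res} holds for
at most countably many $\varepsilon$, and (ii) follows. From now on
$\varepsilon$ lies outside that countable set.

\medskip
\noindent\emph{Step 3. If $\Phi$ is a quotient of analytic functions on
$\Omega$ and $V\Phi=\nu\Phi+c$, with $\nu,c\in\mathbb{R}$, then $\Phi$ is
constant.}

Expansion in powers of $\rho$ embeds these quotients in the field of
formal Laurent series $\mathcal{M}((\rho))$, compatibly with the action of
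\[
V=\left(f+q\rho+O(\rho^2)\right)\partial_z
+\left((1-f')\rho+O(\rho^2)\right)\partial_\rho\,.
\]
For $A\in\mathcal{M}$ and $j\in\mathbb{Z}$,
\begin{equation}
\label{eq:lead}
V\left(A\,(f\rho)^j\right)=(fA'+jA)(f\rho)^j+O(\rho^{j+1})\,.
\end{equation}
Suppose that $\Phi$ is not constant. After adding a constant or
rescaling, we have either $V\Phi=\nu\Phi$ or $V\Phi=1$. Let $A(f\rho)^j$,
with $A\ne0$, be the lowest term of $\Phi$.

Consider first $V\Phi=\nu\Phi$. By \eqref{eq:lead} and (i), $\nu=j$ and
$A$ is constant. If $j=0$, then $\Phi-A$ is a nonzero solution with
$\nu=0$ and positive order, contrary to what was just shown. Hence
$j\ne0$, and we can write
\[
\Phi=A\,G^j\left(1+A_1f\rho+O(\rho^2)\right),\qquad A_1\in\mathcal{M}\,.
\]
Now $VG/G=\rho G_\rho/G=1+q\rho/(2f)+O(\rho^2)$. Therefore
\[
j=\frac{V\Phi}{\Phi}
=j+\left(\frac{jq}{2f^2}+fA_1'+A_1\right)f\rho+O(\rho^2)\,.
\]
Thus $-2A_1/j$ solves the equation in (ii), a contradiction.

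Consider next $V\Phi=1$. Formula \eqref{eq:lead} excludes $j>0$, and
together with (i) it excludes $j<0$. So $\Phi=A+A_1f\rho+O(\rho^2)$. The
terms of orders zero and one give
\[
fA'=1\,,\qquad qA'+f(fA_1'+A_1)=0\,.
\]
Now $-A_1$ solves the equation in (ii), again a contradiction.

\medskip
\noindent\emph{Step 4. Conclusion.} Fix a common level set $\Sigma$ of
$H$ and $Q$. By \eqref{eq:Q} and \eqref{eq:logH}, on $\Sigma$ we have
\[
t=\frac{Q-(1-b)\mathrm{e}^{-\theta}}{(a+b)H}\,,\qquad
\sigma=\mathrm{const}-\frac{b}{a+b}\,\theta-G(z,\rho)\,.
\]
So $(\theta,z,\rho)\in\mathbb{R}\times\Omega$ are global coordinates on
$\Sigma$, and the extremals in $\Sigma$ are the orbits of
$W=\partial_\theta+V$. Each of $\log x_i$ and $\log\psi_i$ is a constant
multiple of $\theta$ plus an analytic function on $\Omega$. The ratios
$x_1/x_2$ and $\psi_1/\psi_2$ depend only on $(z,\rho)$. Hence every
element of $\mathcal{A}$ restricts to a finite sum of terms
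\[
\mathrm{e}^{-\nu\theta}\theta^{\,l}\,\Phi(z,\rho)\,,\qquad
\nu\in\mathbb{R}\,,\quad l\in\{0,1,2,\ldots\}\,,\quad
\Phi\text{ analytic on }\Omega\,.
\]
Let $\mathcal{F}$ be the field of quotients of such sums. The derivation
$W$ maps $\mathcal{F}$ into itself.

Let $0\ne F\in\mathcal{F}$ satisfy $WF=0$. In its numerator and
denominator, select the smallest $\nu$ and then the largest $l$. Division
gives, as $\theta\to\infty$,
\[
F=\mathrm{e}^{-\nu\theta}\left(\theta^{\,l}\Phi_0+\theta^{\,l-1}\Phi_1
+O(\theta^{\,l-2})\right),\qquad \nu\in\mathbb{R}\,,\quad l\in\mathbb{Z}\,,
\]
where $\Phi_0\ne0$ and $\Phi_1$ are quotients of analytic functions on
$\Omega$. The expansion holds, together with its first derivatives,
locally uniformly on a dense open subset of $\Omega$. Thus
\[
V\Phi_0=\nu\Phi_0\,,\qquad V\Phi_1=\nu\Phi_1-l\Phi_0\,.
\]
By Step~3, $\Phi_0$ is a nonzero constant, and so $\nu=0$. By Step~3
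again, $\Phi_1$ is constant, and so $l=0$. We have shown that every
nonzero $F\in\mathcal{F}$ with $WF=0$ tends to a nonzero constant on a
dense open subset of $\Omega$. But $F-\Phi_0$ is also annihilated by $W$,
and it tends to zero. Hence $F=\Phi_0$. The kernel of $W$ in
$\mathcal{F}$ is therefore $\mathbb{R}$.

Finally, let $C$ be as in the statement. Take a point of its domain at
which the leading coefficient of its polynomial equation does not vanish.
Such points are dense. Let $\Sigma$ be the level set through that point.
The germ of $C|_\Sigma$ is algebraic over $\mathcal{F}$. Apply $W$ to its
monic minimal equation. Since $WC=0$, the result is an equation of lower
degree, so $W$ annihilates every coefficient of the minimal polynomial.
These coefficients are then real constants, and $C|_\Sigma$ is constant
near the point. Thus $dC\wedge dH\wedge dQ=0$ on a dense set, and by
continuity on the whole domain of $C$.
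\end{proof}

\begin{remark}
If $C$ does not depend on $t$, the conclusion becomes $dC\wedge dH=0$,
because $\partial Q/\partial t\ne0$. These problems are therefore not
Liouville integrable by functions algebraic over $\mathcal{A}$. Two
resources is the least number for which this can happen. The theorem does
not assume that $C$ comes from a symmetry. Within its class of functions,
it thus also limits the extensions by gauge terms and quasi-invariance
proposed in \cite[Remark~3.2]{Torres}.
\end{remark}

We end with a small instance of Theorem~\ref{thm:any} in which every
plant, like the one in \cite{Torres}, involves a single stock and a
single extraction rate.


\section{Cyclic Extraction of Three Exhaustible Resources}

Take $n=3$, $\alpha=\frac{3}{10}$, $\beta=\frac35$ and $\gamma=\frac56$,
so that $a=\frac14$ and $b=\frac12$. With indices modulo $3$, let
\[
P_i(z)=z_i(z_{i+1}-z_{i-1})
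\]
be the rock--paper--scissors field. Here $N=2$, $D=\frac32$ and
$\eta=\frac12$. The nonzero Bernstein coefficients are
$g_k=\frac12(e_i-e_{i+1})$, for $k=e_i+e_{i+1}$. The value
$\varepsilon=\frac13$ is admissible: for these $k$, formula
\eqref{eq:plants} gives $a_k=\frac14e_i$ and $b_k=\frac12e_{i+1}$.
Eliminating the outputs of the six plants, we arrive at
\begin{gather*}
\int_0^T\sum_{i=1}^3\left(\sqrt2\,x_i^{1/4}u_i^{1/2}
+2\,x_i^{1/4}v_{i+1}^{1/2}\right)\mathrm{d}t\rightarrow\max\,,\\
\dot x_i=-u_i-v_i\,,\qquad x(0)=x_0>0\,,\qquad x(T)=0\,.
\end{gather*}
The stock of each resource raises the yield of its own extraction and of
the extraction of the next resource. Noether's law \eqref{eq:Q} reads
\[
\tfrac12\,\psi(t)\cdot x(t)+\tfrac34\,Ht=\text{constant}\,.
\]
By Theorem~\ref{thm:any} and \eqref{eq:y}, the unique optimal plan is
\[
u_i=\frac{2z_ix_i}{3(T-t)}\,,\qquad
v_i=\frac{4z_{i-1}x_i}{3(T-t)}\,,\qquad
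z_i=\frac{\sqrt{x_i}}{\sqrt{x_1}+\sqrt{x_2}+\sqrt{x_3}}\,,
\]
and along it
\[
\frac{dz_i}{d\theta}=\frac13\,z_i(z_{i+1}-z_{i-1})\,,\qquad
\theta=-\log\left(1-\frac tT\right).
\]
The product $z_1z_2z_3$ is constant for this system, and the barycentre
is its only equilibrium in $\Delta$. All other orbits are closed curves
around the barycentre. Hence, unless the three initial stocks are equal,
each resource in turn becomes the most abundant and the most valuable,
infinitely many times before $T$. Meanwhile the flow of utility stays
constant and the total value of the stocks falls linearly to zero, just
as it does for a single resource.


\begin{thebibliography}{99}

\bibitem{BN}
J.~Benhabib and K.~Nishimura, The Hopf bifurcation and the existence and
stability of closed orbits in multisector models of optimal economic
growth, \emph{J. Econom. Theory} 21 (1979), 421--444.

\bibitem{BR}
J.~Benhabib and A.~Rustichini, Equilibrium cycling with small
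discounting, \emph{J. Econom. Theory} 52 (1990), 423--432.

\bibitem{BM}
M.~Boldrin and L.~Montrucchio, On the indeterminacy of capital
accumulation paths, \emph{J. Econom. Theory} 40 (1986), 26--39.

\bibitem{BJS}
A.~Bravetti, C.~Jackman and D.~Sloan, Scaling symmetries, contact
reduction and Poincar\'e's dream, \emph{J. Phys. A} 56 (2023).

\bibitem{HS}
J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population
Dynamics}, Cambridge University Press, 1998.

\bibitem{LeonardLong}
D.~L\'eonard and N.~V.~Long, \emph{Optimal Control Theory and Static
Optimization in Economics}, Cambridge University Press, 1992.

\bibitem{MNS}
T.~Mitra, K.~Nishimura and G.~Sorger, Optimal cycles and chaos, in
\emph{Handbook on Optimal Growth 1}, Springer, 2006, Chapter~6.

\bibitem{MRS}
J.~J.~Morales-Ruiz, J.-P.~Ramis and C.~Sim\'o, Integrability of
Hamiltonian systems and differential Galois groups of higher variational
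equations, \emph{Ann. Sci. \'Ecole Norm. Sup.} 40 (2007), 845--884.

\bibitem{Samuelson}
P.~A.~Samuelson, Law of conservation of the capital-output ratio,
\emph{Proc. Nat. Acad. Sci. USA} 67 (1970), 1477--1479.

\bibitem{Sato}
R.~Sato, \emph{Theory of Technical Change and Economic Invariance},
Academic Press, 1981.

\bibitem{Sorger}
G.~Sorger, On the optimality of given feedback controls,
\emph{J. Optim. Theory Appl.} 65 (1990), 321--329.

\bibitem{Tikhomirov}
V.~M.~Tikhomirov, \emph{Fundamental Principles of the Theory of Extremal
Problems}, Wiley, 1986.

\bibitem{TorresEJC}
D.~F.~M.~Torres, On the Noether theorem for optimal control,
\emph{European J. Control} 8 (2002), 56--63.

\bibitem{Torres}
D.~F.~M.~Torres, On the Noether invariance principle for constrained
optimal control problems, \emph{WSEAS Trans. Math.} 3 (2004);
arXiv:math/0407409.

\bibitem{Tucker}
W.~Tucker, A rigorous ODE solver and Smale's 14th problem,
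\emph{Found. Comput. Math.} 2 (2002), 53--117.

\bibitem{ZLH}
M.~I.~Zelikin, L.~V.~Lokutsievskiy and R.~Hildebrand, Typicalness of
chaotic fractal behaviour of integral vortexes in Hamiltonian systems
with discontinuous right hand side, arXiv:1506.02320.

\bibitem{Ziglin}
S.~L.~Ziglin, Branching of solutions and nonexistence of first integrals
in Hamiltonian mechanics.~I, \emph{Funct. Anal. Appl.} 16 (1982),
181--189.

\end{thebibliography}

\end{document}
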